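\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{Tempering limits the posterior convergence rate of adaptively weighted Leja nodes for exponential-power priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how fast a Bayesian posterior can be approximated using a polynomial surrogate. There is one parameter, the likelihood is Gaussian, and the prior is proportional to $\exp(-\kappa|x|^\alpha)$ on the half-line ($s=1/2$) or the line ($s=1$). The model is non-constant and analytic on the domain and at infinity. The best posterior error with degree $N$ is then $\exp(-\Theta(N^{\alpha/(\alpha+s)}))$. For $\alpha>s$, surrogates that stay bounded in the prior-weighted uniform norm cannot do better than $\exp(-CN^{1-s/\alpha})$. The adaptively weighted Leja nodes of van den Bos et al.\ have exactly this slower exponent, for every fixed tempering parameter $\zeta>0$. In contrast, for Stieltjes models on the half-line and all but two values of the datum, the same algorithm with $\zeta=0$ attains the optimal exponent if $\alpha>1/2$. For these models and $\alpha<1/2$, it converges with $\zeta=0$ and fails to converge with every fixed $\zeta>0$.
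\end{abstract}
\textbf{Keywords:} Bayesian model calibration, Leja nodes, Lower bounds, Weighted approximation

\section{Introduction}
Bayesian calibration of an expensive model becomes affordable if the model is replaced by a polynomial surrogate. The usual justification has two steps: the surrogate converges in a norm weighted with the prior, and the posterior inherits that rate \cite{MX,Bos}. Since a surrogate tuned to the prior can be poor where the posterior is large \cite{Lu}, several methods adapt it to the posterior \cite{LM,Farcas,Bos}. It is natural to ask whether this can improve the rate itself, and by how much.

We study this question for the algorithm of van den Bos, Sanderse, Bierbooms, and van Bussel \cite{Bos}. It selects weighted Leja nodes \cite{NJ} with the weight $(|P'(u_N)|+\zeta)p$, where $p$ is the prior, $P$ the likelihood as a function of the model output, and $u_N$ the current interpolant. These authors prove that the posterior converges at least as fast as $\|(u-u_N)p\|_\infty$. They regard the tempering parameter $\zeta>0$ as the safeguard of convergence, and they ask how it should be chosen, in advance or dynamically. Their experiments use priors with bounded support, while their weighted framework also allows unbounded support. We consider the unbounded case.

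The available theory of Leja nodes mainly concerns the error of the model. The Lebesgue constants are subexponential for exponential weights on the line \cite{JWZ}. On an interval they grow polynomially, also if each maximization is accurate only up to a fixed factor. This was proved by Andrievskii and Nazarov \cite{AN} and recently sharpened by Pouchol \cite{Pouchol}. Such results do not apply to $\zeta=0$, where the ratio of the weight to the prior has no positive lower bound. To our knowledge, no posterior convergence rate has been proved for that case.

Our results are easiest to state for the prior $e^{-x}$ on $[0,\infty)$, the model $1/(1+x)$, and a Gaussian likelihood with datum in $(0,1)$. With any fixed $\zeta>0$ the posterior error is $\exp(-\Theta(N^{1/2}))$, just as without adaptivity. With $\zeta=0$ it is $\exp(-\Theta(N^{2/3}))$, and no polynomial surrogate has a better exponent. The obstruction is the first step of the usual justification. A polynomial that reaches the exponent $2/3$ must be exponentially \emph{large} in the weighted norm, and tempering prevents this.

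We prove the lower bounds and the rate for $\zeta>0$ for exponential-power priors on the half-line and the line, and for all non-constant models that are analytic on the domain and at infinity. The results for $\zeta=0$ are restricted to Stieltjes models on the half-line. All results concern one parameter and a Gaussian likelihood.

The two exponents are familiar from other settings. The slower one is the classical scale of weighted polynomial approximation \cite{Lubinsky}. The faster one arises when a quadrature rule or a spectral method is truncated or rescaled \cite{MM,Trefethen,HY}. In particular, Trefethen \cite{Trefethen} explains the inefficiency of Gauss--Hermite quadrature by the need to control polynomials far out in the tail. Our lower bound turns this explanation into a quantitative trade-off for the posterior, valid for every polynomial. Our main upper bound shows that the untempered algorithm finds the right scale by itself, with nested nodes and without a truncation parameter. The key lemma of \cite{AN} is an essential tool in the analysis of the nodes.

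Section~\ref{sec:setting} describes the setting and collects standard estimates. Section~\ref{sec:convergence} contains the theorems and their proofs. Section~\ref{sec:cases} lists explicit cases, and Section~\ref{sec:conclusion} concludes.

\section{Bayesian model calibration on an unbounded domain}
\label{sec:setting}
Let either $\Omega=[0,\infty)$ and $s=1/2$, or $\Omega=\mathbb{R}$ and $s=1$. Write $\Omega_r=\Omega\cap[-r,r]$. The unnormalized prior and the likelihood are
\[
p(x)=\exp(-\kappa|x|^\alpha),\qquad P(y)=\exp\bigl(-(y-z)^2/(2\sigma^2)\bigr),
\]
with $\kappa,\alpha,\sigma>0$ and datum $z\in\mathbb{R}$. A real function $v$ defines the posterior $\pi_v=P(v)p/Z_v$, where $Z_v=\int_\Omega P(v)p$. The true posterior is $\pi=\pi_u$, and
\[
\err(v)=\|\pi_v-\pi\|_{L^1(\Omega)}.
\]

We call the model $u$ \emph{regular} if it is real on $\Omega$, non-constant, and analytic in a connected neighborhood of $\Omega\cup\{\infty\}$ in the Riemann sphere. Every non-constant real rational function that is bounded on $\Omega$ is regular. All models in this article are regular, and we fix $\rho\ge2$ such that $u$ is analytic for $|t|\ge\rho$. We call $u$ a \emph{Stieltjes model} if $\Omega=[0,\infty)$ and
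\begin{equation}
\label{eq:stieltjes}
u(x)=\int_{[1,b]}\frac{\dd\nu(w)}{x+w},
\end{equation}
where $b<\infty$ and $\nu$ is a non-zero finite positive measure. In that case we take $\rho>b$.

The positive constants $c$ and $C$ may change from line to line. They depend on $u$, $p$, and $P$, and on $\zeta$ in statements about a fixed $\zeta$. Limits and asymptotic statements refer to $N\to\infty$ with these data fixed.

\subsection{Adaptively weighted Leja nodes}
Let $\omega_n(x)=\prod_{j<n}(x-x_j)$. Let $u_n$ be the polynomial of degree less than $n$ that interpolates $u$ at $x_0,\dots,x_{n-1}$, with $u_0=0$. Up to this shift of the index, the algorithm of \cite{Bos} is
\begin{equation}
\label{eq:algorithm}
x_0=0,\qquad x_n\in\argmax_{x\in\Omega}q_n(x)|\omega_n(x)|,\qquad q_n=\bigl(|P'(u_n)|+\zeta_n\bigr)p\quad(n\ge1).
\end{equation}
We allow the tempering parameter $\zeta_n\ge0$ to vary. Ties may be broken in any way. The non-adaptive nodes are obtained with $q_n=p$.

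\subsection{Standard estimates}
Cauchy's formula gives $u(x)=u(\infty)+\frac1{2\pi i}\int_\Gamma u(t)(x-t)^{-1}\dd t$ on $\Omega$, for a cycle $\Gamma$ disjoint from $\Omega$. The interpolation error of $(x-t)^{-1}$ is $\omega_n(x)/(\omega_n(t)(x-t))$. Hence, for any distinct nodes in $\Omega$,
\begin{equation}
\label{eq:hermite}
|u(x)-u_n(x)|\le C\max_{t\in\Gamma}\frac{|\omega_n(x)|}{|\omega_n(t)|}\qquad(x\in\Omega,\ n\ge1).
\end{equation}

For $r\ge1$, let $g_r$ be the Green function of the complement of $\Omega_r$ with pole at infinity. Let $\mu_{r,t}$ be the harmonic measure on $\Omega_r$ seen from $t\notin\Omega_r$. For $y\in\Omega_r$ and a polynomial $h$ of degree at most $n$ we have \cite{Ransford}
\begin{equation}
\label{eq:potential}
\int\log|x-y|\dd\mu_{r,t}(x)=\log|t-y|-g_r(t),\qquad
\log|h(t)|\le ng_r(t)+\int\log|h|\dd\mu_{r,t}.
\end{equation}
The Joukowski map gives $g_r$ and $\mu_{r,t}$ explicitly. For $|t|\le\rho+1$ and $y>0$ it yields
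\begin{equation}
\label{eq:upper}
g_r(t)\le Cr^{-s},\qquad \mu_{r,t}(\{|x|\ge y\})\le Cy^{-s}.
\end{equation}
For $t$ in a fixed compact subset of $\mathbb{C}\setminus\Omega$ and every interval $I$ it yields
\begin{equation}
\label{eq:lower}
g_r(t)\ge cr^{-s},\qquad \mu_{r,t}(I)\le C|I|^{1/2}.
\end{equation}

We use Markov's inequality in the following form. If $h$ has degree at most $n\ge1$, then every compact interval $I$ has a subinterval of length $|I|/(4n^2)$ on which $|h|\ge\frac12\max_I|h|$.

Because the likelihood is bounded, a large error in the surrogate does no more harm than an error of size one. The relevant quantity is therefore
\[
\eps(v)=\sup_{x\in\Omega}\min\{1,|u(x)-v(x)|\}\,p(x).
\]

\begin{lemma}
\label{lem:metrics}
For every real polynomial $v$ we have $\err(v)\le C\eps(v)^{1/2}$. Both $\|\pi_v-\pi\|_\infty$ and $\KL(\pi_v\,\|\,\pi)$ are at least $c\err(v)^2$. Both are at most $C\eps(v)^{1/2}$ if $\eps(v)$ is sufficiently small.
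\end{lemma}
\begin{proof}
Put $\eps=\eps(v)$. Since $P$ is bounded and Lipschitz continuous,
\[
|P(v)-P(u)|\,p\le C\min\{\eps,p\}\le C\sqrt{\eps p}.
\]
Thus $|Z_v-Z_u|\le C\sqrt\eps$. For small $\eps$ this gives $|\pi_v-\pi|\le C\sqrt{\eps p}$ and, as $u$ is bounded, $\pi_v\le C\pi$. Hence $\KL(\pi_v\,\|\,\pi)\le\int(\pi_v-\pi)^2/\pi\le C\err(v)\le C\sqrt\eps$. If $\eps$ is not small, use $\err(v)\le2$. The lower bounds follow from Pinsker's inequality and from $\err(v)=2\int(\pi-\pi_v)_+\le2\|\pi_v-\pi\|_\infty^{1/2}\int\sqrt\pi$.
\end{proof}

All upper bounds on $\err$ below are proved through $\eps$. Our rates therefore also hold in the uniform norm and for $\KL(\pi_v\,\|\,\pi)$. The opposite divergence behaves differently, as shown in Section~\ref{sec:kl}.

\section{Convergence of the posterior}
\label{sec:convergence}
We first bound what any polynomial can achieve. We then derive an estimate that counts Leja-type nodes, and apply it with and without tempering.

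\subsection{A lower bound for all polynomial surrogates}
For a polynomial $v$, write $\pi_v=e^{-h_v}p$ and $\pi=e^{-f}p$, where
\[
h_v=\frac{(v-z)^2}{2\sigma^2}+\log Z_v,\qquad f=\frac{(u-z)^2}{2\sigma^2}+\log Z_u.
\]
An accurate posterior forces the polynomial $h_v$ to be large in a fixed complex disk.

\begin{lemma}
\label{lem:converse}
Let $v$ be a real polynomial and $M=2+\max_{|t|\le\rho+1}|h_v(t)|$. Then $\log(1/\err(v))\le C\log M$.
\end{lemma}
\begin{proof}
The function $f$ is non-constant and analytic at infinity. Its Laurent series on $|t|=\rho$ therefore has a non-zero coefficient of negative index. Subtracting a polynomial does not change that coefficient, so $\max_{|t|=\rho}|f-h_v|\ge c$.

We may assume that $\eta=\err(v)$ is small. Since $\int_0^1|e^{f-h_v}-1|\le C\eta$, there is a set $A\subset[0,1]$ of measure at least $1/2$ on which $|f-h_v|\le C\eta\le1$. Let $V$ be a fixed thin neighborhood of $[0,\rho]\cup\{|t|=\rho\}$. On $V$ the function $f-h_v$ is analytic and bounded by $CM$.

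The harmonic measure of $V\setminus[0,1]$, seen from any point of $|t|=\rho$, has a density on the slit that is bounded below. So $A$ has harmonic measure at least some fixed $\theta>0$. The two-constants theorem gives $c\le CM(C\eta)^\theta$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $u$ be regular and let $v$ be a real polynomial of degree at most $N$, with $N\ge1$.
\begin{enumerate}
\item[(a)] For every $\alpha>0$ we have $\log(1/\err(v))\le CN^{\alpha/(\alpha+s)}$. For all large $N$ this order is attained by some $v$.
\item[(b)] If $\alpha>s$ and $\|vp\|_\infty\le e^L$ with $L\ge0$, then
\[
\log\frac1{\err(v)}\le C\bigl(N^{1-s/\alpha}+L^{\alpha/(\alpha+s)}\bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\lambda=\log(1/\err(v))$ and $h=h_v$, which has degree at most $2N$. We may assume $\lambda\ge C_0\log(2N)$ for a large constant $C_0$. Define $R\ge1$ by $\kappa R^\alpha=\lambda/2$.

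On $\Omega_R$ we have $\pi\ge ce^{-\lambda/2}$, so $\int_{\Omega_R}|e^{f-h}-1|\le Ce^{-\lambda/2}$. Hence $|h-f|\le1$ on $\Omega_R$ outside a set of measure at most $Ce^{-\lambda/2}<1/(16N^2)$. By Markov's inequality, $|h|\le C$ on all of $\Omega_R$. Now \eqref{eq:potential} and \eqref{eq:upper} with $r=R$ give $\log|h(t)|\le C+CNR^{-s}$ for $|t|\le\rho+1$. Lemma~\ref{lem:converse} yields $\lambda\le C+CN\lambda^{-s/\alpha}$, which is the bound in (a).

For (b), the difference $h(x)-h(0)$ does not involve $Z_v$, and $|h(0)|\le C$. Therefore $\log|h(x)|\le C+2L+2\kappa|x|^\alpha$ on $\Omega$. We use this only for $|x|>R$. By \eqref{eq:upper}, $\int|x|^\alpha\dd\mu_{r,t}\le Cr^{\alpha-s}$. For every $r\ge1$ we obtain
\[
\log|h(t)|\le C\bigl(Nr^{-s}+LR^{-s}+r^{\alpha-s}\bigr)\qquad(|t|\le\rho+1).
\]
Take $r=N^{1/\alpha}$. Lemma~\ref{lem:converse} gives $\lambda\le C(N^{1-s/\alpha}+L\lambda^{-s/\alpha})$, and (b) follows.

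The order in (a) is attained by the truncation argument of \cite{Trefethen}. Interpolate at the $N$ Chebyshev zeros of $\Omega_r$, with $r=N^{1/(\alpha+s)}$. On $\Omega_r$ the ratio in \eqref{eq:hermite} is at most $1/\sinh(Ng_r(t))$. So $\eps(v)\le C\exp(-cNr^{-s})+p(r)$ by \eqref{eq:lower}, and Lemma~\ref{lem:metrics} applies.
\end{proof}

Note that $1-s/\alpha<\alpha/(\alpha+s)$. For $\alpha>s$, surrogates that attain the order in (a) must therefore satisfy $\|vp\|_\infty\ge e^{cN}$ for large $N$.

\subsection{Counting Leja-type nodes}
We use the following result of Andrievskii and Nazarov \cite[Lemma~2]{AN}, with their parameter $\tau$ written as $e^{-\ell}$ and one constant rounded up. Let $\ell\ge0$, and let $w_0,\dots,w_q$ be distinct reals with $\Delta\le|w_j-w_0|\le D$ for $j\ge1$. Then there are indices $0=n_0<\dots<n_k=q$ such that
\begin{equation}
\label{eq:AN}
e^{k\ell}\prod_{l=0}^{k-1}\ \prod_{n_l\le j<n_{l+1}}|w_{n_{l+1}}-w_j|
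\le2e^{2\ell}\Bigl(\frac D\Delta\Bigr)^{9/8+10\ell}\prod_{j=1}^q|w_j-w_0|.
\end{equation}
The next lemma converts this into a count that also applies to suitable subsequences of the nodes.

\begin{lemma}
\label{lem:count}
Let $t$ lie in a fixed compact subset of $\mathbb{C}\setminus\Omega$, and let $r\ge1$ and $\ell\ge0$. Suppose that distinct points $y_0,\dots,y_m\in\Omega_r$ and reals $T_0,\dots,T_m$ satisfy
\begin{equation}
\label{eq:window}
T_k\le T_i+\ell+\sum_{i\le j<k}\log\frac{|y_k-y_j|}{|t-y_j|}\qquad(0\le i<k\le m).
\end{equation}
Then $c\,m\,r^{-s}\le T_0-T_m+C(1+\ell)\log(2+m+r)$.
\end{lemma}
\begin{proof}
Let $x\in\Omega_r$ be such that $\delta(x)=\min_j|x-y_j|>0$. Apply \eqref{eq:AN} to the sequence $x,y_0,\dots,y_m$, with $\Delta=\delta(x)$ and $D=2r$. Sum \eqref{eq:window} along the chain $0\le n_1-1<\dots<n_k-1=m$, omitting the first link if $n_1=1$. Two factors of \eqref{eq:AN} are left over: $|w_{n_1}-x|\ge\delta(x)$ on the left and $|y_m-x|\le2r$ on the right. Thus
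\[
T_m-T_0\le\sum_{j<m}\log\frac{|x-y_j|}{|t-y_j|}+C(1+\ell)\log\frac{4r}{\delta(x)}.
\]
Integrate with respect to $\mu_{r,t}$. By \eqref{eq:potential} and \eqref{eq:lower}, the sum contributes $-mg_r(t)\le-cmr^{-s}$. By \eqref{eq:lower}, $\mu_{r,t}(\{\delta<\eta\})\le C(m+1)\sqrt\eta$ for all $\eta>0$. So the last logarithm has integral at most $C\log(2+m+r)$.
\end{proof}

\subsection{Convergence rate with tempering}

\begin{theorem}
\label{thm:tempered}
Let $u$ be regular and $\alpha>s$.
\begin{enumerate}
\item[(a)] If $\zeta_n=\zeta>0$ is fixed, then for all large $N$
\[
\exp(-CN^{1-s/\alpha})\le\err(u_N)\le\exp(-cN^{1-s/\alpha}).
\]
The same holds for the non-adaptive nodes.
\item[(b)] Let $N\ge2$ and $1\le L\le N$. If $\zeta_n\ge e^{-L}$ for $1\le n\le N$, then
\[
\log\frac1{\err(u_N)}\le C\bigl(N^{1-s/\alpha}+(L\log N)^{\alpha/(\alpha+s)}\bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
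Assume $\zeta_n\ge e^{-L}$ as in (b). Since $\zeta_np\le q_n\le(\zeta_n+\|P'\|_\infty)p$,
\begin{equation}
\label{eq:quasi}
\|\omega_np\|_\infty\le e^\ell|\omega_n(x_n)|p(x_n),\qquad \ell=L+C.
\end{equation}
This also holds for the non-adaptive nodes.

Put $S=N^{1/\alpha}$. For $n\le N$ and $x\in\Omega$ with $|x|\ge S$, Chebyshev's growth bound on $\Omega_S$ gives $|\omega_n(x)|\le(4|x|/S)^Ne^{\kappa N}\|\omega_np\|_\infty$. If $w=|x_n|/S\ge1$, then \eqref{eq:quasi} implies $\kappa w^\alpha\le\kappa+\log(4w)+\ell/N$. Hence $|x_n|\le CN^{1/\alpha}$ for all $n\le N$.

Let $t\in\Gamma$ and $T_n=\log(\|\omega_np\|_\infty/|\omega_n(t)|)$, so that $T_0=0$. For $i<k$, \eqref{eq:quasi} gives
\begin{equation}
\label{eq:quasiwindow}
\|\omega_kp\|_\infty\le e^\ell\|\omega_ip\|_\infty\prod_{i\le j<k}|x_k-x_j|,
\end{equation}
which is \eqref{eq:window}. Let $r_N=\max\{1,|x_0|,\dots,|x_N|\}\le CN^{1/\alpha}$. Lemma~\ref{lem:count} and \eqref{eq:hermite} yield
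\begin{equation}
\label{eq:weighted}
\|(u-u_N)p\|_\infty\le C\exp\bigl(-cNr_N^{-s}+CL\log N\bigr).
\end{equation}
In particular $\|u_Np\|_\infty\le\exp(CL\log N)$, and (b) follows from Theorem~\ref{thm:lower}(b).

In (a), $L$ is fixed. Then \eqref{eq:weighted} and Lemma~\ref{lem:metrics} give the upper bound. Moreover $\|u_Np\|_\infty$ stays bounded, so Theorem~\ref{thm:lower}(b) gives the lower bound.
\end{proof}

\subsection{Convergence rate without tempering}
We now come to the main result. It includes the choice $\zeta_n=0$ for all $n$.

\begin{theorem}
\label{thm:untempered}
Let $u$ be a Stieltjes model and $z\notin\{0,u(0)\}$. There is a constant $A$ such that the following holds whenever $0\le\zeta_n\le(n+1)^{-An}$ for all $n\ge1$.
\begin{enumerate}
\item[(a)] If $\alpha>1/2$, then $\err(u_N)\le\exp(-cN^{2\alpha/(2\alpha+1)})$ for all large $N$.
\item[(b)] If $0<\beta<\alpha\le1/2$, then $\err(u_N)\le\exp(-N^\beta)$ for all large $N$.
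\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:lower}(a), the exponent in (a) is optimal among all polynomial surrogates.

The proof has three steps. First, each node nearly maximizes the expression that defines $\eps(u_n)$. Second, accuracy that has been reached is almost retained. Third, we bound the number of nodes that can be placed before a given accuracy is reached. Nodes inside the region where the interpolant is already accurate are counted by Lemma~\ref{lem:count}. The other nodes enlarge that region, and they are counted by an energy inequality.

Write
\[
\xi_n=1+x_n,\qquad E_n=|u-u_n|,\qquad \phi_n=\min\{1,E_n\}\,p,\qquad \eps_n=\max\phi_n=\eps(u_n).
\]
The algorithm is well defined also for $\zeta_n=0$. Indeed, the objective in \eqref{eq:algorithm} is continuous and vanishes at infinity, and it is not identically zero because $u_n(0)=u(0)\ne z$. In particular the nodes are distinct.

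From \eqref{eq:stieltjes} we obtain, for any distinct nodes,
\begin{equation}
\label{eq:error}
E_n(x)=|\omega_n(x)|D_n(x),\qquad D_n(x)=\int\frac{\dd\nu(w)}{|\omega_n(-w)|\,(x+w)}.
\end{equation}
The function $D_n$ is decreasing. Since $w\ge1$,
\begin{equation}
\label{eq:step}
D_n(0)\le(1+x)D_n(x),\qquad E_{n+1}(x)\le\Bigl|1-\frac{1+x}{\xi_n}\Bigr|\,E_n(x).
\end{equation}
The factor in the second inequality is always at most $1+x$. It is at most $1$ if $1+x\le2\xi_n$.

\subsubsection{The nodes follow the posterior error}

\begin{lemma}
\label{lem:greedy}
Under the assumptions of Theorem~\ref{thm:untempered}, with $A$ large enough,
\[
\xi_n\le N^C\quad\text{and}\quad\phi_n(x_n)\ge N^{-C}\eps_n\qquad(0\le n\le N,\ N\ge2).
\]
\end{lemma}
\begin{proof}
The case $n=0$ holds because $\phi_0$ is decreasing. Let $n\ge1$ and $\eta=c_1n^{-2}$, with $c_1$ a small constant. Let $y^*$ maximize $\min\{\eta,E_n\}p$. Since $E_n(0)=0$, we have $y^*>0$. Since $p$ is strictly decreasing, $E_n<\eta$ on $[0,y^*)$. Hence
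\[
E_n\le\eta\ \text{ on }[0,y^*],\qquad E_n(y^*)p(y^*)\ge\eta\,\eps_n.
\]

We claim that some $y\in[0,y^*]$ satisfies $|\omega_n(y)|\ge\frac12|\omega_n(y^*)|$ and $|u(y)-z|\ge2\eta$. As $z\notin\{0,u(0)\}$, there is a compact interval $J\subset(0,\infty)$ outside which $|u-z|\ge c$. If $y^*\notin J$, take $y=y^*$. If $y^*\in J$, Markov's inequality gives a subinterval of $[0,y^*]$ of length at least $cn^{-2}$ on which the first condition holds. On it $|u'|\ge c$, so the second condition holds at one of its endpoints if $c_1$ is small.

At this point $\eta\le|u_n(y)-z|\le C$, so $|P'(u_n(y))|\ge c\eta$. As $D_n$ and $p$ are decreasing, $q_n(y)E_n(y)\ge c\eta^2\eps_n$. The definition of $x_n$ and the first inequality of \eqref{eq:step} give $q_n(y)E_n(y)\le\xi_nq_n(x_n)E_n(x_n)$. Furthermore $|P'(u_n)|E_n\le C\min\{1,E_n\}$, because $u$ and $y\mapsto(1+|y|)|P'(y)|$ are bounded. Therefore
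\begin{equation}
\label{eq:greedy}
cn^{-4}\eps_n\le C\xi_n\phi_n(x_n)+\zeta_n\xi_nE_n(x_n)p(x_n).
\end{equation}

By \eqref{eq:step}, $E_n(x)\le u(0)(1+x)^n$, so the last term is at most $\zeta_n(n+1)^{Cn}$. By Theorem~\ref{thm:lower}(a) and Lemma~\ref{lem:metrics}, $\eps_n\ge e^{-Cn}$. For large $A$, the last term of \eqref{eq:greedy} is thus at most half of the left side. We obtain
\[
\xi_np(x_n)\ge\xi_n\phi_n(x_n)\ge cn^{-4}\eps_n\ge e^{-Cn}.
\]
This forces $\xi_n\le Cn^{1/\alpha}$, and both assertions follow.
\end{proof}

\begin{lemma}
\label{lem:monotone}
Under the same assumptions, $\eps_k\le\exp(C\log^2N)\,\eps_i$ for $0\le i\le k\le N$.
\end{lemma}
\begin{proof}
Put $n_0=i$. Given $n_l<k$, let $a_l=\min\{\xi_j:n_l<j\le k\}$. Let $n_{l+1}$ be the last index $j$ in this range with $\xi_j\le2a_l$.

Evaluate \eqref{eq:step} at $x=x_{n_{l+1}}$. The factor of step $n_l$ is at most $N^C$. The factors of the steps strictly between $n_l$ and $n_{l+1}$ are at most $1$. Hence $\phi_{n_{l+1}}(x)\le N^C\phi_{n_l}(x)$, and Lemma~\ref{lem:greedy} gives $\eps_{n_{l+1}}\le N^C\eps_{n_l}$.

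By construction $a_{l+1}>2a_l$, and $1\le a_l\le N^C$. So the chain reaches $k$ after at most $C\log N$ links.
\end{proof}

\subsubsection{An energy inequality}
In the rest of the proof of Theorem~\ref{thm:untempered}, $r$, $r'$, and $R$ belong to $\{2,4,8,\dots\}$. We say that a number $\xi\ge1$ has \emph{scale} $r$ if $r/2\le\xi<r$.

\begin{lemma}
\label{lem:energy}
Let $\gamma>1$ and let $a_1,\dots,a_m\in[1,R)$ be distinct. Suppose that, for some numbers $\Lambda_r\ge1$,
\[
\sum_{j<k}\log\Bigl|1-\frac{a_k}{a_j}\Bigr|\ge-\Lambda_r\qquad\text{whenever $a_k$ has scale $r$.}
\]
Then $m\le C_\gamma R^\gamma\bigl(\sum_{r\le R}\Lambda_r^2r^{-2\gamma}\bigr)^{1/2}$.
\end{lemma}
\begin{proof}
Constants in this proof depend only on $\gamma$. Choose an integer $M$ with $\gamma M>M+1$ and put
\[
K(\tau)=e^{-\gamma|\tau|}\Bigl(|\tau|-\sum_{l=1}^M\frac{e^{-l|\tau|}}l\Bigr).
\]
For real $\theta$ we have
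\[
\frac{\gamma+l}{(\gamma+l)^2+\theta^2}\ge\frac{\gamma^2}{(\gamma+l)(\gamma^2+\theta^2)}\ge\frac{\gamma}{(1+l)(\gamma^2+\theta^2)}.
\]
The Fourier transform of $K$ therefore satisfies
\[
\widehat K(\theta)=\frac{2(\gamma^2-\theta^2)}{(\gamma^2+\theta^2)^2}-\sum_{l=1}^M\frac{2(\gamma+l)}{l((\gamma+l)^2+\theta^2)}
\le\frac2{\gamma^2+\theta^2}\Bigl(1-\frac{\gamma M}{M+1}\Bigr).
\]
So for some $c>0$ the function $K(\tau)+ce^{-\gamma|\tau|}$ has a non-positive Fourier transform, and hence is negative semidefinite.

Put $b_j=a_j^{-\gamma}$ and $\tau_{jk}=|\log a_j-\log a_k|$. Let $m_r$ be the number of points of scale $r$. Note that $b_jb_ke^{-\gamma\tau_{jk}}=\max\{a_j,a_k\}^{-2\gamma}$. Consequently
\begin{equation}
\label{eq:definite}
\sum_{j,k}b_jb_kK(\tau_{jk})\le-c\sum_{j,k}\max\{a_j,a_k\}^{-2\gamma}\le-c\sum_rm_r^2r^{-2\gamma}.
\end{equation}
On the other hand, for $j\ne k$,
\[
b_k^2\log\Bigl|1-\frac{a_k}{a_j}\Bigr|\le\max\{a_j,a_k\}^{-2\gamma}\bigl(\tau_{jk}+\log(1-e^{-\tau_{jk}})\bigr)\le b_jb_kK(\tau_{jk}).
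\]
The first inequality is an equality if $a_k>a_j$. If $a_k<a_j$, its left side is $b_k^2\log(1-e^{-\tau_{jk}})\le b_j^2\log(1-e^{-\tau_{jk}})$. The second inequality truncates the series of the logarithm.

Sum over $j<k$, use the hypothesis, and add the diagonal terms $K(0)b_k^2$. This shows that the left side of \eqref{eq:definite} is at least $-C\sum_rm_r\Lambda_rr^{-2\gamma}$. The Cauchy--Schwarz inequality now gives $\sum_rm_r^2r^{-2\gamma}\le C\sum_{r\le R}\Lambda_r^2r^{-2\gamma}$. Applying it once more to $m=\sum_{r\le R}m_r$ finishes the proof.
\end{proof}

\subsubsection{Counting the nodes}
\begin{proof}[Proof of Theorem~\ref{thm:untempered}]
Fix a large $N$. Put $\lambda_n=\log(1/\eps_n)\ge0$ and $B=\log^2N$. Lemma~\ref{lem:monotone} says that
\begin{equation}
\label{eq:monotone}
\lambda_i\le\lambda_k+CB\qquad(i\le k\le N).
\end{equation}
By Lemma~\ref{lem:greedy}, $p(x_n)\ge N^{-C}\eps_n$, so $\kappa x_n^\alpha\le\lambda_N+CB$ for $n\le N$. We can therefore choose $R$ with $\xi_0,\dots,\xi_N<R$ and
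\begin{equation}
\label{eq:R}
\lambda_N+B\le R^\alpha\le C(\lambda_N+B).
\end{equation}

The scale of a node $x_n$ is that of $\xi_n$. Only scales $r\le N^C$ occur. Let $n(r)$ be the least $n\in\{0,\dots,N+1\}$ such that $\eps_j<p(r)$ for all $j$ with $n\le j\le N$. Call a node $x_n$ of scale $r$ \emph{late} if $n\ge n(r)$, and \emph{early} otherwise.

\emph{Late nodes.} Fix $r$ and $n\le N$. List the nodes $x_j$ with $\xi_j<r$ and $n(r)\le j\le n$, if there are any, as $y_k=x_{j_k}$ with $j_0<\dots<j_m$. For $n(r)\le j\le N$ and $x\le r$ we have $\phi_j(x)<p(x)$, and so $\phi_j(x)=E_j(x)p(x)$. A node with $\xi_j\ge r$ has factor at most $1$ in \eqref{eq:step} at every $y_k$. For $i<k$, Lemma~\ref{lem:greedy} therefore gives
\[
\eps_{j_k}\le N^CE_{j_k}(y_k)p(y_k)\le N^C\eps_{j_i}\prod_{i\le l<k}\frac{|y_k-y_l|}{1+y_l}.
\]
This is \eqref{eq:window} with $t=-1$, $T_k=-\lambda_{j_k}$, and $\ell=C\log N$. By Lemma~\ref{lem:count} and \eqref{eq:monotone},
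\begin{equation}
\label{eq:late}
\#\{j\le n:x_j\text{ is late and has scale }r\}\le C(\lambda_n+B)\sqrt r.
\end{equation}
Taking $n=N$ and summing over $r\le R$, we find at most $CR^{\alpha+1/2}$ late nodes.

\emph{Early nodes.} Let $x_n$ be early and of scale $r$. Then $n\le n(r)-1$ and $\eps_{n(r)-1}\ge p(r)$. So $\lambda_n\le\kappa r^\alpha+CB$ by \eqref{eq:monotone}. Since $E_n\ge\phi_n$, Lemma~\ref{lem:greedy} and \eqref{eq:step} give
\[
\sum_{j<n}\log\Bigl|1-\frac{\xi_n}{\xi_j}\Bigr|\ge\log\frac{E_n(x_n)}{u(0)}\ge-C(r^\alpha+B).
\]
In this sum a node of scale $r'\ge r$ contributes at most $0$. A node of scale $r'<r$ contributes at most $\log(2r/r')$. By \eqref{eq:late}, the late nodes together contribute at most
\[
C(r^\alpha+B)\sum_{r'<r}\sqrt{r'}\log\frac{2r}{r'}\le C(r^\alpha+B)\sqrt r.
\]
Hence the numbers $\xi_n$ of the early nodes, in their original order, satisfy the hypothesis of Lemma~\ref{lem:energy} with $\Lambda_r=C(r^\alpha+B)\sqrt r$.

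\emph{Conclusion.} For every $\gamma>1$ we have shown that
\[
N\le CR^{\alpha+1/2}+C_\gamma R^\gamma\Bigl(\sum_{r\le R}(r^\alpha+B)^2r^{1-2\gamma}\Bigr)^{1/2}.
\]
If $\alpha>1/2$, choose $1<\gamma<\alpha+1/2$. Then $N\le CR^{\alpha+1/2}+CBR^\gamma$, so $R\ge cN^{1/(\alpha+1/2)}$ for large $N$. By \eqref{eq:R}, $\lambda_N\ge cN^{2\alpha/(2\alpha+1)}$.

If $\alpha\le1/2$, choose $1<\gamma<\alpha/\beta$. Then $N\le C_\gamma BR^\gamma$, and \eqref{eq:R} shows that $\lambda_N/N^\beta\to\infty$. In both cases Lemma~\ref{lem:metrics} completes the proof.
\end{proof}

The interpolants of Theorem~\ref{thm:untempered} satisfy $\|u_np\|_\infty\le(n+1)^{Cn}$. Taking $n$ of order $L/\log L$, for large $L\le N$, shows that the second term in Theorem~\ref{thm:lower}(b) is sharp for these models up to a logarithmic factor.

\subsection{Heavy-tailed priors}
For $\alpha<1/2$ the prior has all moments, but polynomials are not dense in the weighted norm \cite{Lubinsky}. This case lies outside the assumptions of \cite{Bos}. Theorem~\ref{thm:untempered}(b) shows that the untempered algorithm converges nevertheless. The tempered one does not.

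\begin{theorem}
\label{thm:heavy}
Let $u$ be a Stieltjes model, $\alpha<1/2$, and $\zeta_n=\zeta>0$. Then $\inf_N\err(u_N)>0$.
\end{theorem}
\begin{proof}
Let $T_n=\log(\|\omega_np\|_\infty/|\omega_n(-1)|)$. By \eqref{eq:upper}, $\int x^\alpha\dd\mu_{r,-1}\le C$ uniformly in $r$. Apply \eqref{eq:potential} to $\omega_n$ and let $r\to\infty$. This gives $T_n\ge-C$ for all $n$.

Fix $r\ge2$ and consider the first $m+1$ nodes with $\xi_j<r$. The first of them is $x_0$, and $T_0=0$. At each of these nodes, an omitted node $x_j$ has factor $|x-x_j|/\xi_j\le1$. By \eqref{eq:quasiwindow}, they therefore satisfy \eqref{eq:window} with $t=-1$ and a constant $\ell$. Lemma~\ref{lem:count} gives $m\le C\sqrt r\log(2+m+r)$, and hence $m\le Cr^{2/3}$. Thus $\sum_j1/\xi_j<\infty$.

For $|t|=\rho+1$, the interpolation error of \eqref{eq:stieltjes} satisfies
\[
|u(t)-u_N(t)|\le\int\frac{|\omega_N(t)|\dd\nu(w)}{|\omega_N(-w)|\,|t+w|}\le C\prod_j\Bigl(1+\frac\rho{\xi_j}\Bigr)\le C.
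\]
So the $u_N$ are uniformly bounded in the disk $|t|\le\rho+1$. It follows that $c\le Z_{u_N}\le C$, so the $h_{u_N}$ are uniformly bounded there too. Lemma~\ref{lem:converse} applies.
\end{proof}

\subsection{The Kullback--Leibler divergence in the other direction}
\label{sec:kl}
For priors with compact support, it is shown in \cite{Bos} that $\KL(\pi\,\|\,\pi_{u_N})$ converges at twice the rate of the posterior. Our rates do not cover this divergence, which penalizes large values of the surrogate. Without compact support it need not even stay bounded.

\begin{theorem}
\label{thm:kl}
Let $u$ be a Stieltjes model, $\alpha>1/2$, and $\zeta_n=\zeta>0$. Then $\KL(\pi\,\|\,\pi_{u_n})\ge e^{cn}$ for infinitely many $n$, although $\pi_{u_n}\to\pi$ uniformly.
\end{theorem}
\begin{proof}
Uniform convergence follows from \eqref{eq:weighted} and Lemma~\ref{lem:metrics}. By Theorem~\ref{thm:tempered}(a) and Lemma~\ref{lem:metrics},
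\[
\|E_np\|_\infty\ge\exp(-Cn^{1-1/(2\alpha)})
\]
for large $n$. If $x_n=o(n^{1/\alpha})$, this contradicts \eqref{eq:weighted}. Hence $cn^{1/\alpha}\le x_n\le Cn^{1/\alpha}$ for infinitely many $n$.

For these $n$, \eqref{eq:quasi}, \eqref{eq:error}, and \eqref{eq:step} give $E_n(x_n)p(x_n)\ge c\|E_np\|_\infty/\xi_n\ge e^{-o(n)}$. Since $p(x_n)\le e^{-cn}$ and $u$ is bounded, $u_n(x_n)^2p(x_n)\ge e^{cn}$ for large $n$. On $[0,x_n]$ we have $p\ge p(x_n)$, so Markov's inequality on this interval gives $\int u_n^2p\ge e^{cn}$. Finally $Z_{u_n}\to Z_u$, and therefore
\[
\KL(\pi\,\|\,\pi_{u_n})=\int(h_{u_n}-f)\,\pi\ge c\int u_n^2p-C.\qedhere
\]
\end{proof}

\section{Explicit cases}
\label{sec:cases}
Rescaling the parameter changes only $\kappa$. Adding a constant to the model or changing its sign changes only $z$. Up to these operations, the Stieltjes models include the saturation law $x/(a+x)$ with $a>0$. They also include the compliance $\mathbf f^{\mathsf T}(K_0+xK_1)^{-1}\mathbf f$, with $\mathbf f\ne0$ and $K_0,K_1$ symmetric positive definite, as simultaneous diagonalization shows. This is the typical output of a discretized elliptic problem with one unknown coefficient. Runge's function, a test case of \cite{Bos}, is regular on the line.

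Table~\ref{tab:rates} lists the exponent $\beta$ in $\err=\exp(-\Theta(N^\beta))$. For the exponential prior, reaching the error $\delta$ takes $\Theta(\log^2(1/\delta))$ model evaluations with any fixed $\zeta>0$, and $\Theta(\log^{3/2}(1/\delta))$ with $\zeta=0$.

\begin{table}[h]
\centering
\begin{tabular}{llccc}
\hline
Prior & Model & Fixed $\zeta>0$ & $\zeta=0$ & Best polynomial\\
\hline
Exponential & Stieltjes & $1/2$ & $2/3$ & $2/3$\\
Half-normal & Stieltjes & $3/4$ & $4/5$ & $4/5$\\
$\exp(-x^{1/3})$ & Stieltjes & no convergence & at least $1/3-o(1)$ & $2/5$\\
Normal & Runge & $1/2$ & not determined & $2/3$\\
\hline
\end{tabular}
\caption{Exponents of the posterior error. The column $\zeta=0$ assumes $z\notin\{0,u(0)\}$.}
\label{tab:rates}
\end{table}

\section{Conclusion}
\label{sec:conclusion}
For regular models and exponential-power priors with $\alpha>s$, a polynomial surrogate cannot both converge in the prior-weighted uniform norm and give the best posterior rate. A fixed tempering parameter enforces the former, and the adaptive nodes then have the same exponent as the non-adaptive ones. For Stieltjes models with $z\notin\{0,u(0)\}$, the untempered algorithm achieves the latter.

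For these models and $\alpha>1/2$, this determines how $\zeta$ must be chosen, up to logarithmic factors in the exponent. The optimal rate requires $\min_{n\le N}\zeta_n\le\exp(-cN/\log N)$, by Theorem~\ref{thm:tempered}(b). It is attained if $\zeta_n\le\exp(-An\log(n+1))$, by Theorem~\ref{thm:untempered}.

\subsection{Future work}
The proof of Theorem~\ref{thm:untempered} uses the positivity of $D_n$ in \eqref{eq:error} and the fact that a node cannot increase the error to its left. Both fail for Runge's function on the line, where the rate for $\zeta=0$ remains open. The same is true for several parameters. Finally, our analysis assumes exact model evaluations. Since the fast surrogates are exponentially large in the tail, their sensitivity to evaluation errors deserves a separate study.

\end{document}
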